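\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the linear convergence of AdamL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamL is a variant of Adam whose second moment estimate is rescaled by the current loss. The main theorem of Xia and Massei states that, under the Polyak--{\L}ojasiewicz inequality, it converges linearly up to an error of order $\sigma+\sigma^2$, where $\sigma^2$ bounds the gradient variance. We give a short, self-contained proof based on one scalar covariance inequality. It covers both cases of the theorem, with the stated rate and the stated coefficient of $\sigma^2$. It also shows that the dimension-dependent term of order $\sigma$ can be deleted.
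\end{abstract}

\section{Introduction}

Adaptive methods such as Adam \citep{adam} compute the stepsize and the search direction from the same sample. The two are therefore correlated, and the expected update need not be a descent direction. This is the obstacle to reusing the elementary analysis of stochastic gradient descent under the Polyak--{\L}ojasiewicz (PL) inequality \citep{kns}.

\medskip\noindent\textbf{Prior Work.}
\citet{xm} introduced AdamL and gave an explicit linear rate for it in their Proposition~6, along with similar results for EAdam \citep{eadam} and AdaBelief \citep{adabelief}. Following \citet{zaheer}, they replace the stepsize by a larger one that ignores the current sample. They then expand a difference of reciprocal square roots and absorb the resulting errors one at a time. We know of no other proof of this result.

Surrogate stepsizes also underlie the simple proof of \citet{defossez}, which bounds gradient norms for Adam. Under the PL inequality, \citet{zhu} treat stepsizes that depend only on past samples, so that no correlation arises. \citet{dj} treat RMSProp with non-degenerate noise by means of inverse moment bounds. These results do not contain the AdamL estimate.

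We borrow three ideas. The first is to split a correlated stepsize into a lower bound and a nonnegative remainder, as \citet{ox} do. The second is the variance bound of \citet{bd}, whose one-line proof we include. The third is to telescope the correlation error with an auxiliary function, as \citet{wang} do for AdaGrad. Their function pairs the stepsizes with squared gradients, whereas ours pairs them with variances.

\medskip\noindent\textbf{Contribution of the paper.}
We prove Proposition~6 of \citet{xm} without expanding the stepsize inside the descent inequality. An identity gathers all the correlation into one term, and Lemma~\ref{lem:cov} bounds that term for an arbitrary bounded stepsize. The first case of the theorem then needs only the range of the stepsize. The same is true of the second case when the AdamL parameter $\gamma$ is at most $16$; its default value is $1$. One telescoping sum gives the second case for every $\gamma$.

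\medskip\noindent\textbf{Outline.}
Section~\ref{sec:alg} fixes the assumptions and the algorithm. Section~\ref{sec:conv} proves a one-step estimate and the main result, Proposition~\ref{prop:main}, and then turns to EAdam and AdaBelief. Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notation.}
Vectors are bold, and the subscripts $t,j,k$ count iterations. Products, quotients, scalar functions and inequalities act entrywise. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\beta\in(0,1)$ for Adam's parameter $\beta_2$, and set
\[
\delta=1-\beta,\qquad S_t=\sum_{j=0}^t\beta^j=\frac{1-\beta^{t+1}}{\delta}\le\frac1\delta .
\]

\section{The problem and the optimizer}\label{sec:alg}

The objective is $f(\bx)=\E[F(\bx,\xi)]$ on $\mathbb R^n$, with $f^*=\inf f>-\infty$. The starting point $\bx_0$ is fixed, $\xi_0,\xi_1,\dots$ are independent copies of $\xi$, and $\E_t$ denotes expectation given $\xi_0,\dots,\xi_{t-1}$. Put
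\[
\bg_t=\nabla F(\bx_t,\xi_t),\qquad \bu_t=\nabla f(\bx_t),\qquad \Delta_t=f(\bx_t)-f^*.
\]

\begin{assumption}\label{ass}
There are $\mu,L,\sigma,G>0$ such that, for all $\bx,\by$ and $\xi$,
\begin{align*}
2\mu\,(f(\bx)-f^*)&\le\|\nabla f(\bx)\|^2, &
\|\nabla F(\bx,\xi)-\nabla F(\by,\xi)\|&\le L\|\bx-\by\|,\\
\E[\nabla F(\bx,\xi)]&=\nabla f(\bx), &
\E\|\nabla F(\bx,\xi)-\nabla f(\bx)\|^2&\le\sigma^2,
\end{align*}
and $\|\bg_t\|_\infty\le G$ almost surely at every step performed.
\end{assumption}

This is the assumption of \citet{xm}, except that we need the bound $G$ only along the iterates. We disregard constant $f$, for which $\Delta_t=0$. Since $f$ is $L$-smooth, a gradient step with stepsize $1/L$ shows that $\|\nabla f\|^2\le2L(f-f^*)$. Hence $\mu\le L$.

Let $\bs(\bx)$ be the vector of standard deviations of the entries of $\nabla F(\bx,\xi)$, and let $\bs_t=\bs(\bx_t)$. Standard deviation is a seminorm bounded by the $L^2$ norm, so
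\begin{equation}\label{eq:s}
\|\bs(\bx)\|\le\sigma,\qquad \|\bs(\bx)-\bs(\by)\|\le L\|\bx-\by\|.
\end{equation}

\subsection{The algorithm}
The theorem of \citet{xm} concerns AdamL with momentum parameter $\beta_1=0$. Let $\eta,\eps,\gamma,\varphi>0$, and let $\ell_t=\ell(\Delta_t)$ for a positive scaling function $\ell$. Starting from $\bw_0=\mathbf 0$, the iteration is
\[
\bw_{t+1}=\beta\bw_t+\frac{\delta\,\bg_t^2}{\gamma\ell_t^{\varphi}}+\eps\ell_t,\qquad
\ba_t=\eta\sqrt{\frac{1-\beta^{t+1}}{\bw_{t+1}}},\qquad
\bx_{t+1}=\bx_t-\ba_t\bg_t .
\]

\subsection{The second moment estimate}
After bias correction, the second moment estimate is a weighted average with weights summing to one:
\begin{equation}\label{eq:avg}
\ba_t=\frac{\eta}{\bd_t},\qquad
\bd_t^2=\sum_{j=0}^t\frac{\beta^{t-j}}{S_t}
\Big(\frac{\bg_j^2}{\gamma\ell_j^{\varphi}}+\frac{\eps\ell_j}{\delta}\Big).
\end{equation}

\section{Convergence analysis}\label{sec:conv}

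\subsection{One step with a correlated stepsize}

The correlation is handled by the following inequality.

\begin{lemma}\label{lem:cov}
Let $g$ be a real random variable with mean $u$ and variance $s^2$. Let $p$ be a random variable with values in $[a,b]$, which may depend on $g$. Then
\[
u\,\E[pg]\ge a u^2-\tfrac14s^2\,\E[b-p].
\]
\end{lemma}

\begin{proof}
Subtracting $a$ from $p$ and from both endpoints, we may assume $a=0$. Then $p^2\le bp$, so $\operatorname{Var}p\le\E[p]\,\E[b-p]$. By Cauchy--Schwarz and completing the square,
\[
u\,\E[pg]=u^2\E[p]+u\operatorname{Cov}(p,g)
\ge u^2\E[p]-|u|\,s\sqrt{\E[p]\,\E[b-p]}\ge-\tfrac14s^2\,\E[b-p].\qedhere
\]
\end{proof}

We apply the lemma to
\[
\psi(\alpha)=\alpha-L\alpha^2 .
\]
On $[0,\frac1{2L}]$ this function is increasing and $1$-Lipschitz, and $\frac\alpha2\le\psi(\alpha)\le\min\{\alpha,\frac1{4L}\}$. The next estimate holds for any stepsize rule.

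\begin{proposition}\label{prop:step}
Under Assumption~\ref{ass}, let $\bx_{t+1}=\bx_t-\ba_t\bg_t$, where $0<m\le\ba_t\le M\le\frac1{2L}$ for constants $m,M$. Let $\bp_t$ be an upper bound for $\psi(\ba_t)$ that depends only on $\xi_0,\dots,\xi_{t-1}$. Then $q:=1-2\mu\psi(m)$ lies in $[\frac12,1)$, and
\begin{equation}\label{eq:step}
\E_t[\Delta_{t+1}]\le q\Delta_t-\tfrac L2\E_t\|\ba_t\bu_t\|^2+\tfrac12LM^2\sigma^2
+\tfrac14\E_t\langle\bs_t^2,\bp_t-\psi(\ba_t)\rangle .
\end{equation}
\end{proposition}

\begin{proof}
The range of $q$ follows from $\mu\le L$. By smoothness, $\Delta_{t+1}-\Delta_t$ is at most the sum over the coordinates of
\[
-\alpha ug+\tfrac L2\alpha^2g^2=-\psi(\alpha)ug-\tfrac L2\alpha^2u^2+\tfrac L2\alpha^2(g-u)^2,
\]
where $\alpha,u,g$ are corresponding entries of $\ba_t,\bu_t,\bg_t$. Take $\E_t$ and sum. The last term contributes at most $\frac12LM^2\sigma^2$. By Lemma~\ref{lem:cov} with $p=\psi(\alpha)$ and $a=\psi(m)$, the term $-\psi(\alpha)ug$ contributes at most
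\[
-\psi(m)\|\bu_t\|^2+\tfrac14\E_t\langle\bs_t^2,\bp_t-\psi(\ba_t)\rangle .
\]
Finally, $\|\bu_t\|^2\ge2\mu\Delta_t$.
\end{proof}

\subsection{Convergence results for AdamL}

Fix integers $k>k_0\ge1$. The constants of \citet{xm} involve quantities $\ell_{\min},\ell_{\max},v_{\min}$ that are read off the run and treated as deterministic when expectations are taken. Accordingly, we take them to be positive numbers such that, almost surely,
\begin{equation}\label{eq:conv}
\ell_{\min}\le\ell_j\le\ell_{\max}\quad(0\le j\le k),\qquad
v_{\min}\le\delta\beta^{k-1}\bg_0^2 .
\end{equation}
The index $j=0$ is included, as it is in their proof, and $v_{\min}$ is needed only in case (ii) below. Their constants also contain the final value $\ell_k$. In its place we allow any number $\ell_*>0$.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, together with one of the following conditions:
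\begin{itemize}
\item[(i)] $\ell_{\min}\ge1$, $\ \eta\le\frac{\sqrt{\eps S_k}}{2L}$, and $k_0>\log_\beta(1-2\sqrt\delta)$;
\item[(ii)] $\ell_{\max}\le1$, $\ v_{\min}>4\eps\gamma\ell_*$, $\ S_k\ge\frac{4G}{\sqrt{v_{\min}}}$, $\ \eta\le\frac{\sqrt{v_{\min}}}{2L\sqrt\gamma}$, and $k_0>\log_\beta\big(1-\frac{4\eps\gamma\ell_*}{v_{\min}}\big)$.
\end{itemize}
Put $C_L=(\frac12-\theta)\,m/\sqrt\beta$, where in case (i)
\[
\theta=\frac1{\sqrt{(1-\beta^{k_0+1})S_{k_0}}},\quad
m=\frac{\eta}{\frac G{\sqrt\gamma}+\sqrt{\frac{\eps\ell_{\max}}\delta}},\quad
C_{L,2}=\frac{\eta}{\eps S_{k_0-1}}\Big(\frac{L\eta}2+G\sqrt{\frac{\delta}{\gamma\beta}}\Big),
\]
and in case (ii)
\[
\theta=\sqrt{\frac{\eps\gamma\ell_*}{v_{\min}(1-\beta^{k_0+1})}},\quad
m=\frac{\eta}{\frac G{\sqrt{\gamma\ell_{\min}^{\varphi}}}+\sqrt{\frac{\eps}\delta}},\quad
C_{L,2}=\frac{\eta}{v_{\min}}\Big(\frac{L\eta\gamma}2+G\sqrt{\frac{\delta}{\beta}}\Big).
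\]
Then $0<2\mu C_L<1$, and the AdamL iterates satisfy
\begin{equation}\label{eq:main}
\E[\Delta_k]\le(1-2\mu C_L)^{k-k_0}\,\E[\Delta_{k_0}]+\frac{C_{L,2}}{2\mu C_L}\,\sigma^2 .
\end{equation}
\end{proposition}

\begin{proof}
In both cases the condition on $k_0$ gives $\theta<\frac12$, and \eqref{eq:avg} gives $\ba_t\ge m$. We shall find $M$ with $\ba_t\le M\le\frac1{2L}$ and check that $C_L\le\psi(m)$. Proposition~\ref{prop:step} then applies, with $\frac12\le q\le1-2\mu C_L<1$.

\medskip\noindent\fbox{(i)}
By \eqref{eq:avg}, $\bd_t^2\ge\eps/\delta$, so $\ba_t\le M:=\eta\sqrt{\delta/\eps}\le\frac1{2L}$. Since $\theta\ge\sqrt\delta$, we have $1-2\theta\le1-\delta\le\sqrt\beta$. Hence $C_L\le m/2\le\psi(m)$.

Let $\ba_t^\circ=\eta/\bd_t^\circ$ be obtained by setting $\bg_t=\mathbf 0$ in \eqref{eq:avg}. It does not depend on $\xi_t$. Moreover, $\ba_t\le\ba_t^\circ\le M$ and $\bd_t-\bd_t^\circ\le G/\sqrt{\gamma S_t}$. With $\bp_t=\psi(\ba_t^\circ)$ we get
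\[
\bp_t-\psi(\ba_t)\le\ba_t^\circ-\ba_t
=\frac{\ba_t\ba_t^\circ}{\eta}(\bd_t-\bd_t^\circ)\le\frac{\eta\delta G}{\eps\sqrt{\gamma S_t}} .
\]
Insert this in \eqref{eq:step} and use $\delta\le1/S_t$:
\begin{equation}\label{eq:one}
\E_t[\Delta_{t+1}]\le q\Delta_t+\frac{\eta}{\eps S_t}\Big(\frac{L\eta}2+\frac G4\sqrt{\frac\delta\gamma}\Big)\sigma^2 .
\end{equation}
For $t\ge k_0$ the last term is at most $C_{L,2}\sigma^2$. Iterating gives \eqref{eq:main}.

\medskip\noindent\fbox{(ii)}
\emph{The range of the stepsize.}
For $0\le t<k$, the numbers $\lambda_t=\sqrt{\beta^{k-1-t}-\beta^k}$ increase and lie in $(0,1)$. The ratio $\ba_t/\lambda_t=\eta/\sqrt{\beta^{k-1-t}\bw_{t+1}}$ is nonincreasing, because $\bw_{t+1}\ge\beta\bw_t$. By \eqref{eq:conv} and $\ell_0\le1$, its initial value is at most $M:=\eta\sqrt{\gamma/v_{\min}}\le\frac1{2L}$. Therefore
\begin{equation}\label{eq:mono}
\ba_t\le M\lambda_t\le M,\qquad \ba_t-\ba_{t-1}\le M(\lambda_t-\lambda_{t-1})\quad(t\ge1).
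\end{equation}

Let $K=G/\sqrt{v_{\min}}$, so that $M/m\ge K$. By \eqref{eq:conv}, $1/\delta\le K^2\beta^{k-1}$. Thus $4K\le S_k\le1/\delta\le K^2$, which forces $K\ge4$ and $\beta\ge\frac{15}{16}$. Using $x(1-x)\le\frac14$, we further get
\[
4K\le S_k\le K^2\beta^{k-1}(1-\beta^{k+1})\le\frac{K^2}{4\beta^2}\le\frac{K^2}2 .
\]
Hence $M\ge8m$ and $Lm\le\frac1{16}$, so $\psi(m)\ge\frac{15}{16}m\ge C_L$.

\smallskip\noindent\emph{Telescoping.}
Put $\br_t=\psi(\ba_t)-M\lambda_t+M/2$. By \eqref{eq:mono}, $|\br_t|\le M/2$, and we may take $\bp_t=\psi(\ba_{t-1})+M(\lambda_t-\lambda_{t-1})$. Then $\bp_t-\psi(\ba_t)=\br_{t-1}-\br_t$. For $1\le t\le k$ define
\[
P_t=\tfrac14\langle\bs_t^2,\br_{t-1}\rangle-\tfrac18M\sigma^2\in\big[-\tfrac14M\sigma^2,\,0\big].
\]
By Cauchy--Schwarz and \eqref{eq:s},
\[
\tfrac14\langle\bs_t^2,\br_{t-1}-\br_t\rangle+P_{t+1}-P_t
=\tfrac14\langle\bs_{t+1}^2-\bs_t^2,\br_t\rangle
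\le\tfrac M8\cdot2\sigma\cdot L\|\ba_t\bg_t\| .
\]
The conditional expectation of the right side is at most
\[
\tfrac14LM\sigma\big(\E_t\|\ba_t\bu_t\|+M\sigma\big)
\le\tfrac L2\E_t\|\ba_t\bu_t\|^2+\big(\tfrac1{32}+\tfrac14\big)LM^2\sigma^2 .
\]
Add this to \eqref{eq:step} and use $P_t\le qP_t$:
\[
\E_t[\Delta_{t+1}+P_{t+1}]\le q(\Delta_t+P_t)+\tfrac{25}{32}LM^2\sigma^2 .
\]
Iterating from $k_0$ to $k$ and using the range of $P_t$, we obtain
\[
\E[\Delta_k]\le q^{k-k_0}\E[\Delta_{k_0}]+\Big(\frac{25}{32}\cdot\frac{LM^2}{2\mu\psi(m)}+\frac M4\Big)\sigma^2 .
\]
Let $B=LM^2/(2\mu m)$, so that $B\ge4M$. The coefficient of $\sigma^2$ is at most $(\frac56+\frac1{16})B<\frac{15}{16}B\le\sqrt\beta B$. This is at most $C_{L,2}/(2\mu C_L)$, because $C_{L,2}\ge LM^2/2$ and $C_L\le m/(2\sqrt\beta)$.
\end{proof}

The constants $C_L$ and $C_{L,2}$ are exactly those of \citet[Proposition~6]{xm}. That statement adds a nonnegative term $C_{L,1}\sigma/(2\mu C_L)$, proportional to $\sqrt n$, to the right side of \eqref{eq:main}. It also assumes a $\mu$-dependent bound on $\eta$ and, in case (i), that $S_k\ge4G/\sqrt{\gamma\eps}$. It therefore follows from Proposition~\ref{prop:main}.

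For $\gamma\le16$ the telescoping can be skipped. Take $\bp_t=M$ in \eqref{eq:step}. Since $v_{\min}\le\delta G^2$, we have $M/4\le\eta/\sqrt{v_{\min}}\le\eta G\sqrt\delta/v_{\min}$, and so
\begin{equation}\label{eq:two}
\E_t[\Delta_{t+1}]\le q\Delta_t+C_{L,2}\,\sigma^2 .
\end{equation}
At $t=k-1$, inequalities \eqref{eq:one} and \eqref{eq:two} also give the preparatory monotonicity result of \citet[Proposition~5]{xm}, except in case (ii) with $\gamma>16$. We neither use nor claim it there. Its original derivation bounds $\bw_k$ below by $v_{\min}$ at a point where only $v_{\min}/\gamma$ has been established. The telescoping recovers the stated constants of the main theorem without that step.

\subsection{Convergence results for EAdam and AdaBelief}

With $\beta_1=0$, the EAdam stepsize is $\eta/(\bd_t+\eps)$, where $\bd_t$ is given by \eqref{eq:avg} with $\gamma=1$ and $\ell\equiv1$. The AdaBelief stepsize is the constant $\eta/(\sqrt{\eps/\delta}+\eps)$. The rates in \citet[Propositions~2 and~4]{xm} omit the $\eps$ outside the square root. We recover them when $\eps\le1$, again with no term of order $\sigma$.

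\begin{proposition}
Let Assumption~\ref{ass} hold and let $\eps\le1$. Then Proposition~\ref{prop:main} holds for EAdam with $\gamma=\ell_{\min}=\ell_{\max}=\ell_*=1$. If $\eta\le\sqrt{\eps S_k}/(2L)$ and $k_0>\log_\beta(1-\frac43\sqrt\delta)$, then its conclusion holds for AdaBelief with $C_L,C_{L,2}$ replaced by
\[
C_B=\Big(\frac34-\frac1{\sqrt\delta\,S_{k_0}}\Big)\frac{\eta}{\sqrt\beta\,(2G+\sqrt{\eps/\delta})},\qquad
C_{B,2}=\frac{L\eta^2}{2\eps S_{k_0-1}} .
\]
\end{proposition}

\begin{proof}
Let $b=G+\sqrt{\eps/\delta}$. Since $\eps\le\sqrt\delta\,b$, both stepsizes are at least $m'=\eta/((1+\sqrt\delta)b)$. The upper bounds $M$ found above remain valid; for AdaBelief use that of case (i). Apply \eqref{eq:step} with $m'$. By the PL inequality, its first two terms sum to at most
\[
\big(1-2\mu(m'-\tfrac L2m'^2)\big)\Delta_t\le(1-2\mu\cdot\tfrac34m')\Delta_t .
\]
The last factor is positive, as $\mu m'\le\frac12$. From $(\frac34-\sqrt\delta)(1+\sqrt\delta)\le\frac34\beta\le\frac34\sqrt\beta$ we get
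\[
\tfrac34m'\ge\big(\tfrac34-\sqrt\delta\big)\frac{\eta}{\sqrt\beta\,b}.
\]
The right side is at least $C_L$, because $\theta\ge\sqrt\delta$ in case (i) and $\sqrt\delta\le\frac14$ in case (ii). For AdaBelief it is at least $C_B>0$, because $\sqrt\delta\le1/(\sqrt\delta S_{k_0})<\frac34$.

For EAdam, the noise terms are bounded as in \eqref{eq:one} and \eqref{eq:two}, since adding $\eps$ to $\bd_t$ and $\bd_t^\circ$ preserves their difference. For AdaBelief, take $\bp_t=\psi(\ba_t)$, which leaves only $\frac12LM^2\sigma^2\le C_{B,2}\sigma^2$. Iterating completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

The linear convergence of AdamL rests on simple properties of its stepsize. In each coordinate, correlation with the current sample costs at most a quarter of the gradient variance times the expected shortfall of $\psi(\alpha)$ from a bound known in advance. In the first case of the theorem this shortfall is small at every step. In the second case it telescopes.

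\end{document}
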